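# RECURSIVE ADDITIVE REWARD SYSTEMS AND THE ADEQUACY OF MARKOV POLICIES OVER AN INFINITE HORIZON

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Bellman [2] did not say for which objective functions his principle of optimality is valid. Furukawa and Iwamoto [7] took up this question for processes with finitely many stages. In the stochastic case they assumed stochastic recursiveness, monotonicity and a Lipschitz condition. They proved that Markov policies are then *adequate*, that is, yield the same supremum of expected reward as all policies, and from this they derived the optimality equations. The objective functions listed for this case in their §§4.4–4.16 all have the *recursive additive* form

$$r_1+\beta_1r_2+\cdots+\beta_1\cdots\beta_{N-1}r_N+\beta_1\cdots\beta_N\,d(s_{N+1}),\tag{1.1}$$

where $r_n$ and $\beta_n\ge0$ depend on the $n$-th transition.

Sufficient conditions for adequacy over an infinite horizon were given by Strauch [20], van Hee [8], Hill [9], and Hill and Pestien [10], among others. In the converse direction, Pestien and Wang [18], [19] treated finite horizons by means of a linearity property of the sections of the objective function. Kozachinskiy [14] showed that a continuous payoff over a finite alphabet, if it always admits stationary optimal policies, is a discounted sum with variable discount factors.

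In both of these settings the recurrence relation determines the objective function. Over an infinite horizon and without continuity it does not, because a term depending on the tail of the history is left free. This term is delicate even in single examples. Markov policies are adequate for maximizing $\liminf r_n$ [10]. Whether they are adequate for $\limsup r_n$ was asked by Hill [9] and answered in the negative forty years later by Kiefer, Mayr, Shirmohammadi and Totzke [13]. Further criteria have since been examined one at a time [15].

In this paper we determine the tail term. The objective function is any bounded Borel function of an infinite path through countably many positions; no stationarity, continuity or recursiveness is assumed. It is tested in decision processes whose state determines the position and may contain further information. Our main result, Theorem 2.1, is that Markov policies are adequate in all such processes, both for maximizing and for minimizing, if and only if the function has the form

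$$\sum_{n=1}^\infty\beta_1\cdots\beta_{n-1}r_n+\Big(\prod_{n=1}^\infty\beta_n\Big)\,d(\xi)\tag{1.2}$$

after a change of scale, with $r_n,\beta_n\ge 0$ and $r_n+\beta_n\le1$. Here $\xi$ is the limit of the positions in a boundary constructed explicitly from the factors $\beta_n$, and $d$ is an arbitrary Borel function with values in $[0,1]$. If the objective function is an upper limit of finite-stage functions, adequacy for maximizing alone already forces (1.2) (Theorem 2.2).

In the stationary case we solve the problem for maximizing alone, for every bounded Borel objective function, provided that there are finitely many moves and that processes may have idle stages (Theorem 3.1). The terminal reward must then be a nonincreasing function of the set of moves made infinitely often. We do not classify adequacy for maximizing alone in full generality. Example 3 shows that objective functions of a new kind appear there.

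Sections 2 and 3 treat the non-stationary and the stationary case. Section 4 applies the theorems to particular reward systems, and Section 5 contains examples.

## 2. Non-stationary case.

### 2.1. Notation and definitions.

For each $n\ge1$ let $S_n$ be a nonempty countable set of *positions* and $M_n$ a standard Borel space of *moves*. Each move in $M_n$ leads from a position in $S_n$ to a position in $S_{n+1}$, and these two maps are Borel and onto. Let $S$ be the disjoint union of the $S_n$. For instance, the moves may be the triples $(s,a,s')$ of a model with countably many states. Or each $S_n$ may be a single point and the moves real stage-wise rewards.

A *path* is a finite or infinite sequence of consecutive moves. Let $H_s$ be the set of infinite paths from $s$, and $H$ the set of infinite paths from $S_1$. For $h\in H$ we write $e_n=e_n(h)$ for its $n$-th move and $s_n=s_n(h)$ for the position from which that move starts. Two paths $x,y$ *meet* at stage $n$ if $s_n(x)=s_n(y)$.

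An *objective function* (OF) is a Borel function $f:H\to[0,1]$. Every bounded Borel function takes this form after a change of scale. We call $f$ an *upper limit* OF if $f=\limsup_N f_N$, where $f_N$ depends only on the first $N$ moves.

A *process* consists of the following elements:

- standard Borel state spaces $Z_n$, Borel maps $\sigma:Z_n\to S_n$, and an initial distribution on $Z_1$;
- a standard Borel action space $A$, and Borel sets $\Gamma_n\subset Z_n\times A$ of admissible pairs, each having a Borel selector defined on $Z_n$;
- Borel transition laws $q_n(de,dz'\mid z,a)$, under which the move $e$ leads from $\sigma(z)$ to $\sigma(z')$.

The process is *simple* if every $Z_n$ is finite, at most two actions are admissible at each state, and every $q_n(\cdot\mid z,a)$ has finite support.

A *policy* $\pi$ chooses admissible actions at random, with Borel dependence on the whole past. It induces a probability $P^\pi$ and an expectation $E^\pi$. It is a *random Markov policy* if its rule at stage $n$ depends only on the state $z_n$. It is a *Markov policy* if, in addition, it is deterministic.

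DEFINITION 2.1. A bounded Borel function $g$ on $H$ is *adequate* in a process if the supremum of $E^\pi g$ over Markov policies equals its supremum over all policies.

Let $r$ and $\beta$ be Borel functions on the moves such that

$$r\ge0,\qquad\beta\ge0,\qquad r+\beta\le1.\tag{2.1}$$

Put $B_0=1$, $B_n=\beta(e_1)\cdots\beta(e_n)$ and $B_\infty=\lim B_n$. A path $h\in H$ is *persistent* if $\sum_n(1-\beta(e_n))<\infty$. The persistent paths form a Borel set which contains $\{B_\infty>0\}$.

For $v,s\in S$ let $K(v,s)$ be the supremum, over nonempty finite paths from $v$ to $s$, of the product of $\beta$ along the path. It is $0$ if there is no such path. Along any $h$,

$$K(v,s_{n+1})\ge K(v,s_n)\beta(e_n)\ge K(v,s_n)-(1-\beta(e_n)).$$

Thus $K(v,s_n)+\sum_{k<n}(1-\beta(e_k))$ is nondecreasing in $n$. For persistent $h$ the limit

$$\xi(h)=\lim_{n\to\infty}K(\cdot,s_n)\tag{2.2}$$

therefore exists in the compact metrizable space $\Xi=[0,1]^S$. We call the set of these limits the *boundary*. This is a multiplicative form of the construction of Busemann points from almost-geodesics in max-plus potential theory [1].

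DEFINITION 2.2. An OF $f$ is *recursive additive* if there are Borel functions $r,\beta$ satisfying (2.1) and a Borel function $d:\Xi\to[0,1]$ such that

$$f(h)=\sum_{n=1}^\infty B_{n-1}r(e_n)+B_\infty\,d(\xi(h))\qquad\text{for all }h\in H.\tag{2.3}$$

The last term is read as $0$ when $B_\infty=0$. We call $d$ the *terminal reward*.

### 2.2. Recurrence relations and the terminal reward.

The first two lemmas are known in substance; see [6] for the first and [3], [20] for the second.

LEMMA 2.1. *Let $\kappa$ be a random Markov policy and $g$ a bounded Borel function of the trajectory. There are Markov policies $\pi',\pi''$ with $E^{\pi'}g\le E^\kappa g\le E^{\pi''}g$.*

PROOF. Represent $\kappa_n(\cdot\mid z)$ as the law of $\phi_n(z,U_n)$, where $\phi_n$ is Borel and the $U_n$ are independent and uniform on $[0,1]$. Using the selector, we may assume that $\phi_n$ always takes admissible values. Each fixed value of $(U_n)$ defines a Markov policy. Since $U_n$ is used only at stage $n$, the average of the laws of these policies is $P^\kappa$. ∎

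LEMMA 2.2. *For every Borel $\beta$ with values in $[0,1]$ and every policy $\pi$, there is a random Markov policy $\kappa$ such that*

$$E^\kappa[B_{n-1}\psi(z_n,a_n)]=E^\pi[B_{n-1}\psi(z_n,a_n)]\tag{2.4}$$

*for all $n$ and all bounded Borel $\psi$.*

PROOF. The right-hand side defines a finite measure $m_n$ on $\Gamma_n$. Let $\kappa_n$ be its conditional law of $a$ given $z$, made admissible on a null set by the selector. If (2.4) holds at stage $n$ for functions of $z_n$, it holds for functions of $(z_n,a_n)$ by the choice of $\kappa_n$. Under both policies $E[B_n\psi(z_{n+1})]$ then equals $\iint\beta(e)\psi(z')\,q_n(de,dz'\mid z,a)\,dm_n$. The lemma follows by induction. ∎

The same proof applies if we begin at a later stage and condition on an event determined before that stage.

We turn to necessary conditions. The next lemma rests on the uniqueness of a linear utility up to scale, which is used in a similar way in [5], [14] and [18].

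LEMMA 2.3. *Let $f$ be adequate in every simple process. There are Borel functions $F_s:H_s\to[0,1]$ and Borel functions $r,\beta$ satisfying (2.1), such that $F_s=f$ on $H_s$ for $s\in S_1$, and*

$$F_s(ex)=r(e)+\beta(e)F_{s'}(x)\tag{2.5}$$

*for every move $e$ from $s$ to $s'$ and every $x\in H_{s'}$. If a move with $\beta>0$ leads to $s$, then there is a path $u_s$ from $S_1$ to $s$ such that $f(u_s\,\cdot)$ is a strictly increasing affine function of $F_s$.*

PROOF. Fix $s\notin S_1$. For a path $u$ from $S_1$ to $s$ put $\ell_u(\nu)=\int f(ux)\,\nu(dx)$. Here $\nu$ ranges over the linear space of finitely supported signed measures on $H_s$ with total mass zero.

Suppose that $\ell_u(\nu)>0>\ell_{u'}(\nu)$. After scaling, $\nu=P-Q$ with $P,Q$ finitely supported probabilities. Consider the simple process which follows $u$ or $u'$ with probability $1/2$ each and arrives at one common state. There we choose $P$ or $Q$, and the process follows a path drawn from the chosen law. Choosing $P$ after $u$ and $Q$ after $u'$ is strictly better than either Markov policy. This contradiction shows that $\ell_u(\nu)\ell_{u'}(\nu)\ge0$ for all $u,u',\nu$.

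Call $s$ *active* if $\ell_{u_s}\ne0$ for some $u_s$. In that case choose $\nu_0$ with $\ell_{u_s}(\nu_0)=1$. If $\ell_{u_s}(\nu)=0$, then $\ell_u(\nu_0+\lambda\nu)\ge0$ for every real $\lambda$, so $\ell_u(\nu)=0$. Hence every $\ell_u$ is a nonnegative multiple of $\ell_{u_s}$. Let $F_s$ be the increasing affine image of $f(u_s\,\cdot)$ with infimum $0$ and supremum $1$. If $s$ is not active, put $F_s=0$. In both cases every $f(u\,\cdot)$ is a constant plus a nonnegative multiple of $F_s$.

It follows that (2.5) holds with

$$r(e)=\inf_xF_s(ex),\qquad r(e)+\beta(e)=\sup_xF_s(ex).$$

This gives (2.1), and $\beta(e)=0$ if $s'$ is not active. If $s'$ is active, evaluate (2.5) at two fixed paths on which $F_{s'}$ differs and solve for $r(e)$ and $\beta(e)$. If it is not, evaluate (2.5) at one path. Since $S$ is countable, this shows that $r$ and $\beta$ are Borel. ∎

In the situation of Lemma 2.3 write $F^n(h)=F_{s_n}(e_ne_{n+1}\cdots)$. Both $r(e_n)$ and $(1-\beta(e_n))F^{n+1}$ lie in $[0,1-\beta(e_n)]$, so (2.5) gives

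$$|F^n-F^{n+1}|\le1-\beta(e_n).\tag{2.6}$$

Consequently $t(h)=\lim_nF^n(h)$ exists for persistent $h$. It is Borel and takes the same value on paths which eventually coincide. Iterating (2.5), we obtain

$$f=\sum_{n=1}^\infty B_{n-1}r(e_n)+B_\infty\,t.\tag{2.7}$$

It remains to find out which functions $t$ can occur. For this we need a version of the counterexample of Kiefer, Mayr, Shirmohammadi and Totzke [13, Theorem 3]. The idea of a chain of trees in which exploration risks ruin is theirs. Our version also controls where the signals fall, and it has a short proof.

LEMMA 2.4. *There are a simple process with one position at each stage and two moves $0,1$, called signals, and a partition of the stages into consecutive finite intervals $J_1,J_2,\dots$, with the following properties.*

(a) *Under every Markov policy the signal $1$ occurs finitely often, almost surely.*

(b) *Under some policy, with probability at least $1/2$ the signal $1$ occurs exactly once in every $J_k$, and otherwise it occurs finitely often.*

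PROOF. Fix an integer $m\ge2$, and put $\delta=9/m^2$ and $\rho_j=j^2/(2m^2)$. We construct units $G_0,\dots,G_m$, each with one entrance, one exit and a fixed duration. The unit $G_0$ is a single stage with signal $1$. All other signals are $0$.

For $j\ge1$ the unit $G_j$ consists of $m$ consecutive *trials*, each of which we may accept or decline. If we decline, the process waits for the duration of $G_{j-1}$. If we accept, it is *ruined* with probability $1-e^{-\delta}$, and then gives the signal $0$ forever. If it is not ruined, a fair coin decides whether it waits or runs through a new copy of $G_{j-1}$. Apart from ruin, all branches of a trial end in the same state.

Fix a Markov policy. For a trial or a copy of a unit, let $\alpha$ be the probability of passing from its entrance to its exit. Let $\gamma$ be the probability of doing so without a signal $1$. We claim that

$$\alpha\le\gamma^{\rho_j}\qquad\text{for every copy of }G_j,\quad1\le j\le m.\tag{2.8}$$

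Because the policy is Markov, $\alpha$ and $\gamma$ are multiplicative over consecutive trials. A declined trial has $\alpha=\gamma=1$. It thus suffices to prove the inequality for one accepted trial.

For $j=1$ we have $\alpha=e^{-\delta}$ and $\gamma=e^{-\delta}/2$, and the inequality follows from $\delta(1-\rho_1)\ge\rho_1\log2$.

Now consider an accepted trial of $G_{j+1}$, and write $\rho=\rho_j$ and $\rho'=\rho_{j+1}\le1/2$. Suppose that its copy of $G_j$ has probabilities $\alpha_0\le\gamma_0^\rho$. Define $\mu=(1+\gamma_0)/2$ and $\lambda\in[0,1]$ by $1=\mu(1+\lambda)$, so that $\gamma_0=\mu(1-\lambda)$. Then $\gamma=e^{-\delta}\mu$, and

$$\alpha=e^{-\delta}\,\frac{1+\alpha_0}2\le e^{-\delta}\mu^\rho\,\frac{(1+\lambda)^\rho+(1-\lambda)^\rho}2\le e^{-\delta}\mu^\rho\Big(1-\frac{\rho\lambda^2}4\Big).$$

The last step uses $\rho\le1/2$ and $\binom\rho{2k}<0$ for $k\ge1$. Since $\mu^{\rho-\rho'}\le e^{(\rho'-\rho)\lambda}$, we get

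$$\log\frac\alpha{\gamma^{\rho'}}\le-\frac\delta2+(\rho'-\rho)\lambda-\frac{\rho\lambda^2}4\le-\frac\delta2+\frac{(\rho'-\rho)^2}\rho=-\frac\delta2+\frac{(2j+1)^2}{2m^2j^2}\le0.$$

This proves (2.8). For $j=m$ it gives $1-\gamma\le1-\alpha^2\le2(1-\alpha)$. The probability of a signal $1$ in $G_m$ is therefore at most twice the probability of ruin in $G_m$.

Next consider the following rule, which uses the past. In each copy of $G_j$ that is entered, accept trials until a copy of $G_{j-1}$ is entered, and decline the remaining ones. At most one copy is entered at each level. In it the expected number of accepted trials is at most $2$, and all $m$ coins fail with probability at most $2^{-m}$. So $G_m$ is passed with exactly one signal $1$, except with probability at most $m(2\delta+2^{-m})=18/m+m2^{-m}$.

Choose $m_1,m_2,\dots$ so that these bounds have sum at most $1/2$. Place the corresponding units one after another, and let $J_k$ be the stages of the $k$-th. Under a Markov policy the expected number of intervals containing a $1$ is at most $2$, since ruin occurs at most once. This gives (a). For (b), use the above rule, and decline all trials once an interval has passed without a $1$. ∎

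We shall use this *signal process* by *substitution*. Each of its stages is replaced by a block of stages of prescribed length. At the first stage of the block the action is taken, and the signal and the next state are drawn. The signal is kept in the state during the block, where it selects one of two prescribed sequences of moves. It is dropped at the end of the block. The resulting process is simple, and its Markov policies are those of the signal process.

LEMMA 2.5. *Let $f$ be adequate in every simple process. Assume that $-f$ has the same property, or that $f$ is an upper limit OF. If two persistent paths $x,y$ meet infinitely often, then $t(x)=t(y)$.*

PROOF. Let $n_1<n_2<\cdots$ be stages at which they meet. Take $n_1\ge 2$ so large that $\beta(e_n(x))>0$ for $n\ge n_1-1$. For $\omega\in\{0,1\}^{\mathbb N}$ let $h^\omega$ follow $x$ before stage $n_1$. From stage $n_k$ to stage $n_{k+1}$ let it follow $x$ if $\omega_k=0$ and $y$ if $\omega_k=1$. Put

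$$\varepsilon_N=\sum_{n\ge N}\big[2-\beta(e_n(x))-\beta(e_n(y))\big],$$

which tends to $0$. Every $h^\omega$ is persistent. By (2.6), the function $\tau(\omega)=t(h^\omega)$ satisfies

$$|F^N(h^\omega)-\tau(\omega)|\le\varepsilon_N\qquad\text{for all }\omega\text{ and }N.\tag{2.9}$$

The function $\tau$ is Borel and is unchanged when finitely many coordinates are altered. By the topological zero-one law [12, 8.47] it equals a constant $c$ on a comeager set. It suffices to show that $\tau=c$ everywhere. Suppose that $\tau(\omega^0)\ne c$.

We use a standard description of comeager sets. Take decreasing dense open sets $O_k$ whose intersection lies in $\{\tau=c\}$. There are consecutive finite intervals $I_k$ and a sequence $\omega^1$ such that every $\omega$ agreeing with $\omega^1$ on $I_k$ lies in $O_k$. To construct $I_k$, treat in turn the finitely many patterns on the preceding intervals, each time extending the word on $I_k$ until membership in $O_k$ is forced. Thus $\tau(\omega)=c$ whenever $\omega$ agrees with $\omega^1$ on infinitely many $I_k$.

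Choose $k_0$ so large that $N=n_{\min I_{k_0}}$ satisfies $4\varepsilon_N<|c-\tau(\omega^0)|$, and put $s=s_N(x)$. Form a simple process which first follows $u_s$ and then runs the signal process with substitution. Its $k$-th block consists of the segments indexed by $I_{k_0+k-1}$. In this block it makes the moves of $h^{\omega^0}$ for the signal $0$ and those of $h^{\omega^1}$ for the signal $1$.

From stage $N$ on, the path so produced is that of some $h^\omega$, and $f$ is a fixed strictly increasing affine function of $F^N(h^\omega)$. Moreover $\tau(\omega)=c$ if the signal $1$ occurs infinitely often, and $\tau(\omega)=\tau(\omega^0)$ otherwise.

By (2.9) and Lemma 2.4, the expectation of $F^N$ under every Markov policy is within $\varepsilon_N$ of $\tau(\omega^0)$. Under the policy of Lemma 2.4(b) it is within $\varepsilon_N$ of $\tau(\omega^0)+p(c-\tau(\omega^0))$, where $p\ge1/2$. Hence $f$ is not adequate if $c>\tau(\omega^0)$, and $-f$ is not adequate if $c<\tau(\omega^0)$. This proves the lemma under the first assumption.

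Now let $f$ be an upper limit OF. We must exclude $c<\tau(\omega^0)$. For $N=n_k$, the last assertion of Lemma 2.3 shows that $\omega\mapsto F^N(h^\omega)$ is an upper limit of continuous functions. Therefore

$$\{\omega:F^N(h^\omega)\ge\tau(\omega^0)-\varepsilon_N\}$$

is a $G_\delta$ set. By (2.9) it contains all finite alterations of $\omega^0$. It is thus comeager and meets $\{\tau=c\}$. This gives $c\ge\tau(\omega^0)-2\varepsilon_N$, and we let $k\to\infty$. ∎

The next lemma is the analogue of a known criterion for two geodesic rays of a graph to have the same Busemann point; compare [21].

LEMMA 2.6. *Two persistent paths $x,y$ satisfy $\xi(x)=\xi(y)$ if and only if some persistent path meets each of them infinitely often.*

PROOF. The condition is sufficient by (2.2). Conversely, let $\xi(x)=\xi(y)$. For $v=s_m(x)$ we have

$$\lim_nK(v,s_n(y))=\lim_nK(v,s_n(x))\ge\prod_{k\ge m}\beta(e_k(x)),$$

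and the product tends to $1$ as $m\to\infty$. So for each $\varepsilon>0$, every sufficiently late position of $x$ is joined to a later position of $y$ by a path on which $\prod\beta>e^{-\varepsilon}$. On such a path $\sum(1-\beta)<\varepsilon$. The same holds with $x$ and $y$ interchanged.

Follow $x$, cross to $y$, follow $y$, cross to $x$, and so on, taking $\varepsilon=2^{-j}$ at the $j$-th crossing. Along the resulting path $\sum(1-\beta)$ is at most $1$ plus the corresponding sums for $x$ and $y$. This path is as required. ∎

THEOREM 2.1 (*Characterization of Recursive Additive Systems*). *For an OF $f$ the following are equivalent.*

(i) *Both $f$ and $-f$ are adequate in every simple process.*

(ii) *$f$ is recursive additive.*

(iii) *In every process, for every policy $\pi$, there are a random Markov policy $\kappa$ and Markov policies $\pi',\pi''$ such that*

$$E^{\pi'}f\le E^\kappa f=E^\pi f\le E^{\pi''}f.$$

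PROOF. Assume (i). Then (2.7) holds. By Lemmas 2.5 and 2.6, $t(x)=t(y)$ whenever $x,y$ are persistent and $\xi(x)=\xi(y)$.

For each rational $c\in[0,1]$, the images of $\{t\le c\}$ and $\{t>c\}$ under the Borel map $\xi$ are therefore disjoint analytic sets. By Lusin's separation theorem [12, 14.7], some Borel set $Q_c\subset\Xi$ contains the first and misses the second. Put $d(\eta)=\inf\{c:\eta\in Q_c\}$, with $\inf\emptyset=1$. Then $d$ is Borel and $t=d\circ\xi$. This proves (ii).

Assume (ii), and take $\kappa$ from Lemma 2.2. Each term $B_{n-1}r(e_n)$ has the same expectation under $\pi$ and $\kappa$. For continuous $\psi$ on $\Xi$,

$$B_{n-1}\,\psi\big(K(\cdot,\sigma(z_n))\big)\longrightarrow B_\infty\,\psi(\xi)$$

boundedly. So $E[B_\infty\psi(\xi)]$ is also the same under both policies. A finite Borel measure on $\Xi$ is determined by the integrals of continuous functions, and hence the same is true of $E[B_\infty d(\xi)]$. Thus $E^\kappa f=E^\pi f$, and Lemma 2.1 gives (iii).

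Clearly (iii) implies (i). ∎

THEOREM 2.2. *An upper limit OF is adequate in every simple process if and only if it is recursive additive.*

PROOF. In proving that (i) implies (ii), we used the adequacy of $-f$ only through Lemma 2.5. That lemma also holds for an adequate upper limit OF. The converse is part of Theorem 2.1. ∎

REMARK 1. The proofs show that $r$ and $\beta$ may be taken from Lemma 2.3, where they are computed from $f$. To test a given OF, we check (2.5) and then check whether $t$ is a function of $\xi$.

REMARK 2. The sets $Z_n$ of a simple process may grow with $n$. Time-homogeneous processes with finitely many states would not suffice as tests, since in them all shift- and permutation-invariant payoffs are adequate [9].

## 3. Stationary case.

### 3.1. Notation and definitions.

In this section the positions and the moves form finite sets $S$ and $M$, which are the same at every stage. For $h\in H$ let $R(h)$ be the set of moves which occur in $h$ infinitely often.

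A *process with idle stages* may also make an idle move, which leaves the position unchanged. Idle moves are deleted before $f$ is evaluated. We require that, under every policy, infinitely many moves are not idle, almost surely. An idle move plays the role of the neutral letter in the theory of games on graphs [16].

DEFINITION 3.1. A function $d$ on the subsets of $M$ is *nonincreasing* if $D\subset D'$ implies $d(D)\ge d(D')$.

### 3.2. Recurrence relations and the terminal reward.

LEMMA 3.1. *Let $f$ be adequate in every simple process with idle stages. There are Borel functions $F_s:H_s\to[0,1]$ and functions $r,\beta$ on $M$, independent of the stage, which satisfy (2.1) and (2.5). Moreover $f=b_0(s)+b_1(s)F_s$ on $H_s$ for some constants $b_0(s)$ and $b_1(s)\ge0$.*

PROOF. Two finite paths ending at $s$ can be brought to the same length by idle stages. The test in the proof of Lemma 2.3 therefore applies to all finite paths ending at $s$, including the empty path. Define active positions, $u_s$ and $F_s$ as in that proof, now for every $s\in S$. The rest of the argument is unchanged, and the empty path gives the last assertion. ∎

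Put $M^*=\{e\in M:\beta(e)=1\}$. A path is now persistent exactly when $R(h)\subset M^*$. The function $t$ is unchanged when an initial segment is removed. On a path whose moves all lie in $M^*$, it equals $F_{s_1}$.

LEMMA 3.2. *Under the assumption of Lemma 3.1, if $x,y$ are persistent and $R(y)\subset R(x)$, then $t(x)\le t(y)$.*

PROOF. Removing initial segments, we may assume that all moves of $x$ lie in $M^*$, that all moves of $y=y_1y_2\cdots$ lie in $R(x)$, and that both paths start from the same position $s$. This position is active, since $\beta(y_1)=1$. Finding the moves of $y$ successively in $x$, we can write

$$x=w_1y_1w_2y_2\cdots.$$

Each $w_k$ is a closed path, possibly empty, at the position from which $y_k$ starts.

Form a process which follows $u_s$ and then runs the signal process with substitution. Each stage in $J_k$ becomes a block of $|w_k|+1$ stages. During the first $|w_k|$ of these, the process makes the moves of $w_k$ for the signal $1$ and is idle for the signal $0$. The last stage of the block is idle, except in the last block of $J_k$, where the move $y_k$ is made.

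Here $f$ is a fixed strictly increasing affine function of the value of $t$ on the path made after $u_s$. If the signal $1$ occurs finitely often, this value is $t(y)$. If it occurs exactly once in each $J_k$, the path is $x$. By Lemma 2.4, every Markov policy gives $t$ the expectation $t(y)$, while another policy gives $t(y)+p(t(x)-t(y))$ with $p\ge1/2$. Adequacy implies $t(x)\le t(y)$. ∎

In the next proof we use a policy on the set of states from which it almost succeeds. This device goes back to Ornstein [17].

LEMMA 3.3. *Let $r,\beta$ satisfy (2.1), and let $d$ be nonincreasing with values in $[0,1]$. Then*

$$g=\sum_{n=1}^\infty B_{n-1}r(e_n)+B_\infty\,d(R)$$

*is adequate in every process with idle stages.*

PROOF. Give idle moves $r=0$ and $\beta=1$, and index by stages. Put $L_n=\sum_{k\le n}B_{k-1}r(e_k)$, and note that $0\le g\le1$. List the subsets of $M^*$ as $D_1,\dots,D_m$, with $d(D_1)\ge\cdots\ge d(D_m)$. To *leave* $D_i$ means to make a move in $M\setminus D_i$. Fix a policy $\pi$ and $0<\varepsilon<1$.

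We first approximate the disjoint events $\{R=D_i\}$, each to within probability $\varepsilon^2/2m$, by disjoint events $\Omega_i$ determined by finitely many stages. For $N$ large enough these are determined before stage $N$, and

$$P^\pi(\Omega_i,\ D_i\text{ is left at some stage}\ge N)\le\varepsilon^2/m,\tag{3.1}$$

$$E^\pi g\le E^\pi\Big[L_{N-1}+B_{N-1}\sum_i1_{\Omega_i}d(D_i)\Big]+\varepsilon.\tag{3.2}$$

For (3.2) we use that $B_\infty\le B_{N-1}$, and that $B_\infty>0$ implies $R\subset M^*$.

Apply Lemmas 2.2 and 2.1 from stage $N$ on, conditionally on $\Omega_i$, with the indicator of not leaving $D_i$ in place of $\beta$. By (3.1) we obtain a Markov policy $\kappa^i$ such that

$$E^\pi[\varphi^i_N(z_N);\Omega_i]\le\varepsilon^2/m.$$

Here $\varphi^i_n(z)$ is the probability that $\kappa^i$, started from $z$ at stage $n$, ever leaves $D_i$. (If $\Omega_i$ is null, $\kappa^i$ is arbitrary.) Call $z\in Z_n$ *$i$-safe* if $\varphi_n^i(z)<\varepsilon$. By Markov's inequality,

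$$\sum_iP^\pi(\Omega_i,\ z_N\text{ is not }i\text{-safe})\le\varepsilon.\tag{3.3}$$

Let $\pi'$ follow $\pi$ before stage $N$. At stage $n\ge N$, the *index in force* is the least $i$ for which one of $z_N,\dots,z_n$ is $i$-safe, and $\pi'$ uses $\kappa^i$. If there is no such index, it uses $\kappa^1$. Let $\kappa$ be the Markov rule for stages $n\ge N$ defined in the same way from $z_n$ alone.

The index in force can only decrease, and it comes into force at a state which is safe for it. Let $\Omega'$ be the event that no $D_i$ is left while $i$ is in force. Then $P^{\pi'}(\Omega')\ge1-m\varepsilon$.

Suppose that $\Omega'$ and $\Omega_i$ occur and that $z_N$ is $i$-safe. Then all moves from stage $N$ on have $\beta=1$. The final index $j$ satisfies $j\le i$ and $R\subset D_j$, so that $d(R)\ge d(D_j)\ge d(D_i)$. Since always $g\ge L_{N-1}$, (3.2) and (3.3) give

$$E^{\pi'}g\ge E^\pi g-(m+2)\varepsilon.\tag{3.4}$$

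We claim that, almost surely on $\Omega'$, the actions of $\pi'$ eventually agree with those of $\kappa$. This is clear if no index ever comes into force. Otherwise the process is eventually governed by $\kappa^j$, where $j$ is the final index. Under $\kappa^j$, Lévy's zero-one law shows that $\varphi_n^j(z_n)\to0$ almost surely on the trajectories which never leave $D_j$. So the states are eventually $j$-safe. They are never $i$-safe for $i<j$, and the claim follows.

Choose $N'\ge N$ so that a disagreement at or after stage $N'$ has probability at most $(m+1)\varepsilon$. Let $\pi''$ follow $\pi'$ before $N'$ and $\kappa$ from then on. By (3.4),

$$E^{\pi''}g\ge E^\pi g-(2m+3)\varepsilon.$$

Also $E^{\pi''}g=E^{\pi''}[L_{N'-1}+B_{N'-1}w(z_{N'})]$, where $w(z)$ is the expected return of $\kappa$ from $z$ at stage $N'$. By Lemma 2.2, the rules before $N'$ can be replaced by random Markov rules without changing this value. Lemma 2.1 now gives a Markov policy at least as good as $\pi''$. Since $\varepsilon$ is arbitrary, the lemma is proved. ∎

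THEOREM 3.1. *Let $S$ and $M$ be finite. For an OF $f$ the following are equivalent.*

(i) *$f$ is adequate in every simple process with idle stages.*

(ii) *There are functions $b_0$ and $b_1\ge0$ on $S$, functions $r,\beta$ on $M$ satisfying (2.1), and a nonincreasing $d$ with values in $[0,1]$, such that for all $h\in H$*

$$f(h)=b_0(s_1)+b_1(s_1)\Big\{\sum_{n=1}^\infty B_{n-1}r(e_n)+B_\infty\,d(R(h))\Big\}.\tag{3.5}$$

(iii) *$f$ is adequate in every process with idle stages.*

PROOF. Assume (i). Let $d(D)$ be the supremum of $t(h)$ over persistent $h$ with $R(h)\supset D$, or $0$ if there are none. Then $d$ is nonincreasing, and $d(R(h))=t(h)$ for persistent $h$ by Lemma 3.2. Lemma 3.1 and iteration of (2.5) give (ii).

Assume (ii). The expectation of $b_0(s_1)$ does not depend on the policy. The factor $b_1(s_1)$ either vanishes almost surely or can be absorbed, up to a constant, into the initial distribution. So (iii) follows from Lemma 3.3. Finally, (iii) contains (i). ∎

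## 4. Reward systems.

### 4.1. Finite-stage systems.

Let $f$ depend on the first $N$ moves and be adequate in every simple process. No position in $S_{N+1}$ is active, so Lemma 2.3 alone gives the form (1.1). This corresponds to the results of [18], [19]. The functions $c\mapsto r(e)+\beta(e)c$ commute with expectation, are monotone, and have Lipschitz constant at most $1$. In this sense the three hypotheses of [7] are necessary, once the continuation values are suitably scaled.

### 4.2. Systems with boundedly many positions.

Suppose that $|S_n|\le k$ for infinitely many $n$. Among any $k+1$ persistent paths, two meet infinitely often. The boundary thus has at most $k$ points, and $d$ can be taken continuous on $\Xi$. Then (2.3) becomes

$$f=\lim_{N\to\infty}\Big[\sum_{n=1}^NB_{n-1}r(e_n)+B_N\,d\big(K(\cdot,s_{N+1})\big)\Big].$$

So a Borel OF which is adequate in both directions in every simple process is a pointwise limit of the functions (1.1).

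### 4.3. Systems with stage-wise rewards.

If every $S_n$ is a single point, the terminal reward is a constant. Suppose further that $f$ is unchanged when finitely many rewards are altered. If $f$ is not constant, the construction of Lemma 2.3 gives $\beta=1$ from the second stage on, and $t$ is not constant. But any two paths meet at every stage.

By Lemma 2.5, no nonconstant bounded Borel criterion of this kind is adequate in both directions in all simple processes. If it is an upper limit OF, it already fails for maximizing. The upper limit of the rewards and the upper average reward are particular cases.

### 4.4. Long-run criteria with idle stages.

Let there be one position and finitely many real rewards, and let $f$ be shift-invariant. If $f$ is not constant, Lemma 3.1 gives $r=0$ and $\beta=1$. By Theorem 3.1, $f$ is adequate in all processes with idle stages if and only if $f=d(R)$ with $d$ nonincreasing.

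Suppose also that $f$ is monotone for the pointwise order on reward sequences. Then $d(R)\ge d(\{\min R\})$, and the reverse inequality holds because $d$ is nonincreasing. The adequate criteria in this class are therefore exactly the nondecreasing functions of the lower limit of the rewards.

### 4.5. Invariant imbedding.

For the minimum and other associative reward systems, one restores the Markov property by adjoining a recursively updated statistic of the past rewards to the state [11]. If the statistic takes countably many values, we may use its attainable values as positions. Theorem 2.1 then says exactly when such an imbedding works in all processes for both maximizing and minimizing: the OF must be recursive additive over the statistic.

## 5. Examples.

EXAMPLE 1. Let the rewards $c_n$ be $0$ or $1$, and let the position be the total reward so far. Consider

$$f_1=\limsup_nc_n,\qquad f_2=\limsup_n\frac{c_1+\cdots+c_n}n.$$

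For both, the construction of Lemma 2.3 gives $r=0$ and $\beta=1$. Thus $K(v,s)=1$ if $s$ is later than $v$ and records at least as many ones and at least as many zeros, and $K(v,s)=0$ otherwise. So $\xi(h)$ amounts to the total number of ones and the total number of zeros in $h$, at least one of which is infinite.

Now $f_1$ is a function of $\xi$, and $f_2$ is not. By Theorems 2.1 and 2.2 and Remark 1, adjoining the total reward makes $f_1$ adequate in both directions in every process. For $f_2$ there is still a simple process in which Markov policies are inadequate for maximizing.

EXAMPLE 2. Let each $S_n$ be a copy of the rationals in $[0,1]$. Let there be one move from each $s$ to each $s'$, with $r=0$ and $\beta=\exp(-|s-s'|)$. The persistent paths are those of finite variation, and $K(v,s)=\exp(-|v-s|)$ when $s$ is later than $v$. The boundary is a copy of $[0,1]$. For every bounded Borel $d$, the function

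$$\exp\Big(-\sum_n|s_{n+1}-s_n|\Big)\,d\big(\lim_ns_n\big)$$

is adequate in both directions in every process.

EXAMPLE 3. Let there be one position and the moves $0,1$. For $k\ge1$ and $N\ge3$, let $W_{k,N}$ be the set of paths such that, for every $n\ge N$, a $1$ occurs among the $\lceil(\log n)^k\rceil$ stages beginning with $n$. Let $W$ be the union of these sets. Thus $W$ requires infinitely many ones with polylogarithmic gaps.

The function $1_W$ is shift-invariant and is not a function of $R$. By §4.3 it is not recursive additive, and by §4.4 it is inadequate in some process with idle stages. We show that *$1_W$ is nevertheless adequate in every process without idle stages*. Hence idle stages cannot be omitted from Theorem 3.1(i), nor the upper limit assumption from Theorem 2.2.

Given $\pi$ and $\varepsilon>0$, choose $k,N$ with $P^\pi(W_{k,N})\ge P^\pi(W)-\varepsilon$. Let $\zeta$ be the first stage at which a run of zeros forbidden by $W_{k,N}$ is completed. Under $\pi$, let $\kappa_i$ be the conditional law of $a_i$ given $z_i$ and $\zeta\ge i$. Let $\theta_i$ be the conditional probability of $\zeta>i$ given $(z_i,a_i,e_i,z_{i+1})$ and $\zeta\ge i$.

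Under the random Markov policy $\kappa$, define $\zeta$ instead by additional randomization: given $\zeta\ge i$, let $\zeta>i$ with probability $\theta_i$. By induction, the law of

$$(z_i,a_i,e_i,z_{i+1},1_{\{\zeta>i\}})\quad\text{on }\{\zeta\ge i\}\tag{5.1}$$

is the same under $\pi$ and $\kappa$. In particular $P^\kappa(\zeta=\infty)=P^\pi(W_{k,N})$.

Put $\ell=\lceil(\log2n)^k\rceil$, $J=\lceil4(\ell+1)\log n\rceil$ and $T=J\ell$, where $n\ge N$ is so large that $T\le n$. For $n\le i\le n+T$ define

$$\varphi_i(z)=P^\kappa(e_i=\cdots=e_{n+T-1}=0,\ \zeta\ge n+T\mid z_i=z,\ \zeta\ge i),$$

so that $\varphi_{n+T}=1$. Put

$$X_i=1_{\{\zeta\ge i\}}\varphi_i(z_i),\qquad v_i=EX_i^2,\qquad\Delta_i=1_{\{e_i=0\}}X_{i+1}-X_i.$$

By (5.1), $v_i$ and $E\Delta_i^2$ have the same values under both policies. Under $\kappa$, $X_i$ is a conditional expectation of $1_{\{e_i=0\}}X_{i+1}$, and hence

$$E\Delta_i^2\le v_{i+1}-v_i.$$

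Now let $i+\ell\le n+T$. Under $\pi$, on $\{\zeta\ge i\}$, there is a first stage $j$ with $i\le j<i+\ell$ at which $e_j=1$ or $\zeta=j$. Then $\Delta_i+\cdots+\Delta_j=-X_i$. As in the path method for Poincaré inequalities [4], the Cauchy–Schwarz inequality gives

$$v_i\le\ell\sum_{p=i}^{i+\ell-1}E\Delta_p^2\le\ell\,(v_{i+\ell}-v_i).$$

Therefore $v_n\le(\ell/(\ell+1))^J\le n^{-4}$, and

$$P^\kappa(\zeta=\infty,\ e_n=\cdots=e_{n+T-1}=0)\le E^\kappa X_n\le n^{-2}.$$

Since $T=O((\log n)^{2k+1})$, the Borel–Cantelli lemma shows that $W$ occurs almost surely on $\{\zeta=\infty\}$. Thus $P^\kappa(W)\ge P^\pi(W)-\varepsilon$, and Lemma 2.1 completes the proof.
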